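# Can Preselection Alone Make a Marton Codebook Individually Secret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Marton encoder preselects one jointly typical sequence pair for each message pair, and the choice is usually left arbitrary. We keep a random Marton codebook fixed and optimize this choice against a passive eavesdropper. For every two-receiver discrete memoryless broadcast channel, with positive message rates and no common codeword layer, we find a single-letter threshold $\Gamma$. With high probability, and apart from boundary cases, some preselection rule gives individual secrecy exactly when both message rates exceed $\Gamma$. The least joint leakage rate of such rules is then $\Gamma$. The converse includes rules that inspect the whole codebook. We deduce the individual secrecy rate region of Marton coding alone under typicality decoding, again up to boundary cases.

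## I. Introduction

### A. Background

Individual secrecy asks that an eavesdropper learn almost nothing about either of two messages taken separately. Chen et al. [6] and Mansour et al. [7] obtain it on broadcast channels by combining Wyner coding [4] with Carleial–Hellman coding [5] or a one-time pad. Benammar and Piantanida [8] and Yassaee et al. [9] use Marton coding [2] to protect both messages jointly. All of these encoders may randomize. For one confidential message, the amount of randomness required was studied by Bloch and Kliewer [11] and by Watanabe and Oohama [12].

Tan, Ong and Asadi [1] proposed using a Marton code with no added secrecy mechanism. In their scheme, one jointly typical pair is preselected in each product subcodebook, and the resulting table is made public. They let the encoder choose arbitrarily when several pairs qualify, and they model the choice as uniformly random. Goldfeld et al. [10] had earlier adopted a likelihood rule for the same step, to make their leakage analysis tractable.

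Preselection, however, is a design choice, and it can be changed without changing the receivers. We therefore ask which codebooks can be made secret by a good choice. The closest converse results are those of Bandemer et al. [13] and Sen et al. [14], who fix a random encoder and optimize the decoder. In particular, [14] treats Marton codes with uniform preselection and no secrecy constraint. We know of no earlier result that optimizes the preselection itself for secrecy.

### B. Contributions

Theorem 1 gives the threshold for the best preselection rule, up to boundary cases. Below the threshold, every rule that selects typical sequences leaks some message at a positive rate. Above it, a simple rule makes both leakages exponentially small. Theorem 2 shows that the customary rules generally miss this threshold and that an arbitrary choice is unsafe.

Theorem 3 gives the resulting rate region under typicality decoding. When the legitimate outputs are functions of the input and together determine it, no deterministic encoder can operate outside the union of these regions. We also determine when preselection gives joint secrecy, a question raised in [1], and show that the region stated in [1, Theorem 1] is not achievable in general.

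### C. Paper Organization

Section II describes the model. Section III states the results, and Section IV discusses their scope. The proofs are in the appendices.

## II. System Model

Alphabets are finite, logarithms are binary, and numbers such as $2^{nR}$ are treated as integers. We write $[a]^+=\max\{a,0\}$. A condition containing the index $i$ is imposed for both $i=1,2$. The typical set $\mathcal T_\epsilon^{(n)}$ is that of [3], and $\delta(\epsilon)$ denotes a quantity that vanishes with $\epsilon$. "With high probability" (w.h.p.) means with probability tending to one over the code construction as $n\to\infty$.

The channel $p(y_1,y_2,z|x)$ is memoryless. Receiver $i$ observes $Y_i^n$, and the eavesdropper observes $Z^n$. The messages $M_i$ are independent and uniform on $[1:2^{nR_i}]$, with $R_1,R_2>0$ throughout. Put $M=(M_1,M_2)$.

*Definition 1:* A code consists of a deterministic encoder $x^n(m_1,m_2)$ and two decoders, all known to the eavesdropper. Its error probabilities are $P_{\mathrm e,i}$, and its individual and joint leakage rates are
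$$R_{\mathrm L,i}=\tfrac1nI(M_i;Z^n),\qquad R_{\mathrm L}=\tfrac1nI(M;Z^n).$$
A rate pair is *achievable* if some sequence of codes has $P_{\mathrm e,i}\to0$ and $R_{\mathrm L,i}\to0$.

## III. Securing a Marton Codebook by Preselection

### A. Review of Marton Codebooks and Preselection

Fix $p(u_1,u_2)p(x|u_1,u_2)$ and rates $R_{l1},R_{l2}\ge0$. Write $W=(U_1,U_2,X)$.

For each index $j_i=(m_i,l_i)$ with $l_i\in[1:2^{nR_{li}}]$, independently draw $u_i^n(j_i)$ with i.i.d. entries from $p(u_i)$. For each pair $j=(j_1,j_2)$, independently draw $x^n(j)$ through $p(x|u_1,u_2)$. Each triple $w^n(j)=(u_1^n(j_1),u_2^n(j_2),x^n(j))$ then has i.i.d. entries with law
$$\bar p(w)=p(u_1)p(u_2)p(x|u_1,u_2).$$
The triples belonging to a message pair $m$ form its *cell*. The scheme of [1], which draws $x^n$ after preselection, is the case in which the choice ignores $x^n(j)$.

*Definition 2:* A *rule* selects one triple in each cell, and the encoder sends its component $x^n$. The rule is public and may depend on the entire codebook. It is *admissible* if the selected triple lies in $\mathcal T_{\epsilon'}^{(n)}(W)$ for at least a fraction $1-\epsilon'$ of the cells.

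Receiver $i$ uses the usual typicality decoder. It looks for the unique $m_i$ such that $(u_i^n(m_i,l_i),y_i^n)\in\mathcal T^{(n)}_{2\epsilon'}$ for some $l_i$.

A procedure for constructing a rule is *local* if its choice in cell $m$ depends only on $m$, the contents of that cell, and a seed independent of the codebook. Seeds are drawn once, at the design stage. A local procedure is *symmetric* if different cells have independent seeds and the chosen index is unchanged when the same permutation of time positions is applied to all sequences in the cell. Taking the first typical pair is symmetric. So are taking a uniformly random typical pair and sampling the likelihood rule of [10] once per cell.

### B. An Intuition and the Main Obstacle

Given $M_1$, the only randomness in the input comes from $M_2$. The $2^{nR_2}$ possible inputs must therefore produce an output law that hardly depends on $M_1$. To imitate the i.i.d. law, one expects to need $R_2>I(X;Z)$.

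The designer can instead aim at a law that is cheaper to imitate. Each cell has about $2^{n\Delta}$ typical triples, where
$$\Delta=R_{l1}+R_{l2}-I(U_1;U_2).$$
This surplus can be spent on making every selected triple correlated with one public sequence.

Specifically, fix $p(q|w)$ and $n$-types $\pi_n\to p(q,w)$ with the same support as $p(q,w)$. Fix a sequence $q^n$ whose type is the $Q$-marginal of $\pi_n$. Call $w^n$ a *candidate* if $(q^n,w^n)$ has type $\pi_n$. The *steering procedure* selects a uniformly random candidate independently in each cell, or the first triple if there is none. The receivers do not use $q^n$.

The main obstacle is to show that nothing does better. There can be doubly exponentially many rules, and a rule may coordinate its choices across cells, for example to imitate a linear code. We handle this by proving one property of the codebook that constrains all rules simultaneously.

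### C. The Threshold and Its Supporting Lemmas

Define
$$\Gamma=\min I(X;Z|Q),\tag{1}$$
where $(Q,W,Z)\sim p(q|w)p(w)p(z|x)$ and the minimum is over $p(q|w)$ satisfying
$$I(U_i;Q,Z)\le R_{li},\qquad I(W;Q)\le\Delta.\tag{2}$$
Set $\Gamma=\infty$ if there is no such $Q$. It suffices to take $|\mathcal Q|\le|\mathcal W||\mathcal Z|+4$, as shown in Appendix B. Without the constraints on $I(U_i;Q,Z)$, this is the conditional entropy problem of Witsenhausen and Wyner [15].

Our constructions assume
$$R_{li}>I(U_i;Z),\qquad\Delta>0.\tag{3}$$
If any of these inequalities is strictly reversed, then $\Gamma=\infty$. Thus (3) leaves out only boundary cases.

The first lemma is the required property of the codebook. Let $\mathcal S$ be a finite alphabet and $\pi$ an $n$-type on $\mathcal S\times\mathcal W$. Put
$$d_i=D(\pi_{SU_i}\|\pi_Sp_{U_i}),\qquad d=D(\pi\|\pi_S\bar p).$$
Only types with $d<\infty$ can occur. For these, put
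$$a_i=R_i+R_{li}-d_i,\qquad b=R_1+R_2+R_{l1}+R_{l2}-d,$$
$$b^*=\max\{0,\ b,\ b-a_1,\ b-a_2\}.$$

**Lemma 1.** With probability $1-2^{-n^2+O(n)}$, the following bounds hold for every $s^n$ and every $\pi$:

- At most $n^52^{n[a_i]^+}$ indices $j_i$ give $(s^n,u_i^n(j_i))$ the type $\pi_{SU_i}$.
- At most $n^52^{nb^*}$ pairs $j$ give $(s^n,w^n(j))$ the type $\pi$.

*Proof:* See Appendix A.

Since $s^n$ is arbitrary, it may depend on the rule. We let it record the eavesdropper's observations together with her prediction of each symbol from the preceding ones. That prediction becomes the variable $Q$ in (1).

For a fixed code with induced law $P$, define
$$\Lambda_i=\frac1n\log\frac{P(M_i|Z^n)}{P(M_i)},\qquad \Lambda=\frac1n\log\frac{P(M|Z^n)}{P(M)}.$$
Their means are $R_{\mathrm L,i}$ and $R_{\mathrm L}$. Let $W^n$ be the selected triple of $M$.

**Lemma 2.** For every $\lambda<\Gamma$ there is $\eta>0$ such that, with probability $1-2^{-n^2+O(n)}$ over the codebook, every rule satisfies
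$$P\{W^n\in\mathcal T^{(n)}_\eta,\ \Lambda_1\le\eta,\ \Lambda_2\le\eta,\ \Lambda\le\lambda\}\le2^{-n\eta/2}.$$

*Proof:* See Appendix B.

The third lemma analyzes steering.

**Lemma 3.** Suppose that $I(U_i;Q)<R_{li}$ and $I(W;Q)<\Delta$. Then the probability that a given cell has no candidate is exponentially small.

Suppose also that $I(U_i;Q,Z)<R_{li}$ and $I(X;Z|Q)<\min\{R_1,R_2,\lambda\}$. Then, for some $c>0$, steering w.h.p. gives an admissible rule with $I(M_i;Z^n)\le2^{-cn}$ and $R_{\mathrm L}\le\lambda$.

*Proof:* See Appendix C.

### D. Necessary and Sufficient Conditions for Secrecy

**Theorem 1.**

(a) For every $\lambda<\Gamma$ there is $\tau>0$ such that, for $\epsilon'\le\tau$, w.h.p. every admissible rule with $R_{\mathrm L,1},R_{\mathrm L,2}\le\tau$ has $R_{\mathrm L}>\lambda$.

(b) If $\min\{R_1,R_2\}<\Gamma$, there is $\tau>0$ such that, for $\epsilon'\le\tau$, w.h.p. no admissible rule has $R_{\mathrm L,1},R_{\mathrm L,2}\le\tau$.

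(c) Suppose that (3) holds and $\min\{R_1,R_2\}>\Gamma$. For every $\lambda>\Gamma$, some steering procedure w.h.p. gives an admissible rule with $R_{\mathrm L}\le\lambda$ and with both $I(M_i;Z^n)$ exponentially small.

*Proof:* See Appendix D.

We next compare the best rule with the customary rules and with a badly chosen one.

**Theorem 2.**

(a) If $\min\{R_1,R_2\}<I(X;Z)$, there is $\tau>0$ such that, for $\epsilon'\le\tau$, every symmetric procedure w.h.p. fails to give an admissible rule with $R_{\mathrm L,1},R_{\mathrm L,2}\le\tau$.

(b) If (3) holds and $I(X;Z)>0$, then $\Gamma<I(X;Z)$.

(c) Under the assumptions of (b), for any $R_1,R_2>0$, there are $\kappa>0$ and a local procedure that w.h.p. gives an admissible rule with $R_{\mathrm L,1}\ge\kappa$.

*Proof:* See Appendix E.

Steering with constant $Q$ is symmetric. Hence, under (3), Lemma 3 and part (a) show that the threshold for symmetric procedures is exactly $I(X;Z)$. Part (c) uses the surplus $\Delta$ as a subliminal channel in the sense of Simmons [20].

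### E. Individual Secrecy Rate Region

For a given $p(w)$, call $(R_1,R_2)$ *achievable by preselection* if there are $R_{l1},R_{l2}$ with the following property. For every $\tau>0$ and all sufficiently small $\epsilon'$, the codebook w.h.p. has an admissible rule with $R_{\mathrm L,i}\le\tau$ and, under typicality decoding, $P_{\mathrm e,i}\le\tau$.

**Theorem 3.**

(a) If $(R_1,R_2)$ is achievable by preselection, then some $p(q|w)$ satisfies
$$\begin{aligned}
I(X;Z|Q)\le R_i&\le I(U_i;Y_i)-I(U_i;Q,Z),\\
R_1+R_2&\le I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2)-I(W;Q).
\end{aligned}\tag{4}$$
Conversely, if some $p(q|w)$ satisfies (4) with strict inequalities, the pair is achievable by preselection, with exponentially small $I(M_i;Z^n)$.

(b) Suppose that $Y_1,Y_2$ are functions of $X$ and together determine $X$. The eavesdropper's channel is arbitrary. Then every pair achievable by any code of Definition 1 satisfies (4) with $U_i=Y_i$ for some $p(q,x)$. Explicitly,
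$$I(X;Z|Q)\le R_i\le H(Y_i|Q,Z),\qquad R_1+R_2\le H(X|Q).$$

*Proof:* See Appendix F.

*Remark 1 (joint secrecy).* By Theorem 1, under (3), the joint leakage rate can be made arbitrarily small exactly when $\Gamma=0$. Let $V=p_{Z|X}(\cdot|X)$ be the row of the eavesdropper's channel matrix selected by $X$. Then
$$\Gamma=0\iff R_{li}\ge I(U_i;V)\ \text{ and }\ \Delta\ge H(V).$$
Indeed, $I(X;Z|Q)=0$ forces $V$ to be a function of $Q$, so (2) implies these inequalities. Conversely, they make $Q=V$ feasible.

*Example 1.* Let $U_1,U_2$ be independent uniform bits and $X=(U_1,U_2)$. Let $Z$ be $U_1\oplus U_2$ observed through a binary symmetric channel with crossover probability $\sigma<1/2$. With $h$ the binary entropy and $*$ binary convolution,
$$\Gamma=h\big(\sigma*h^{-1}([1-\Delta]^+)\big)-h(\sigma).$$
The lower bound follows from Mrs. Gerber's lemma [3], because (2) gives $H(U_1\oplus U_2|Q)\ge1-\Delta$. It is attained by a binary symmetric observation $Q$ of $U_1\oplus U_2$, for which $I(U_i;Q,Z)=0$.

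Now let receiver $i$ see $U_i$ through a binary symmetric channel of capacity $C$, where $1/2<C<1-h(\sigma)$. Reliability requires $R_i\le C<I(X;Z)$, so symmetric procedures fail at every positive rate pair. Steering with $Q=U_1\oplus U_2$ achieves every positive pair with $R_1+R_2<2C-1$, even with joint secrecy.

*Remark 2 (the region in [1]).* Theorem 1 of [1] is not valid in general. Its proof treats the channel from $U_1^n$ to $Z^n$ as memoryless, which can fail once the other codebook is public.

For a counterexample, take $X=(X_1,X_2)\in\{0,1\}^2$, $Y_1=X_1$ and $Z=X_1\oplus X_2$. Let $Y_2$ be $X_2$ erased with probability $1/2$. With independent uniform $U_i=X_i$, the region of [1] contains all positive pairs with $R_1<1$ and $R_2<1/2$. However, secrecy and Fano's inequality give, up to $o(n)$ terms,
$$nR_1\le H(X_1^n|Z^n)\le H(X_2^n)\le nR_2+H(X_2^n|M_2),$$
$$H(X_2^n|M_2)\le2I(X_2^n;Y_2^n|M_2)\le n-2nR_2.$$
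The second line uses subadditivity and the fact that the erased and unerased position sets have the same law. Thus every code, even a stochastic one, has $R_1+R_2\le1$.

## IV. Discussion and Conclusion

Whether a Marton code is secret depends on its preselection table as well as on its rates. The best table has a simple form: it correlates all selected triples with one sequence. This emulates coded time sharing inside a codebook that was not built for it, and Theorem 1 shows that further coordination between cells does not lower the threshold.

Theorems 1 and 2 do not depend on the legitimate decoders, whereas Theorem 3(a) concerns typicality decoding. We claim optimality among all deterministic codes only for the channels of Theorem 3(b). Boundary cases, codebooks with a common layer, and individual secrecy for three or more receivers remain open.

## Appendix A

*Proof of Lemma 1:* Counts that are uniform over a side sequence are familiar from arbitrarily varying channels [17]. Here the pairs are dependent, so we use the moment method for subgraph counts [16].

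Fix $s^n$ and $\pi$. Say that $j$ is a *match* if $(s^n,w^n(j))$ has type $\pi$, and let $N$ count the matches. By the standard type bounds [18], a given $j$ matches with probability at most $2^{-nd}$. Given any value of $u_i^n(j_i)$, it matches with probability at most $2^{-n(d-d_i)}$.

Expand $\mathrm E[N^k]$ as a sum over ordered $k$-tuples of pairs, and expose their triples one at a time. Given the earlier triples, the sum of the matching probabilities for the next pair has four parts:

- Pairs with two new indices contribute at most $2^{nb}$.
- Pairs that reuse only $j_1$ contribute at most $k2^{n(b-a_1)}$.
- Pairs that reuse only $j_2$ contribute at most $k2^{n(b-a_2)}$.
- Pairs that reuse both indices contribute at most $k^2$.

Hence $\mathrm E[N^k]\le\big((k+1)^22^{nb^*}\big)^k$. Take $k=n^2$. Since $2(k+1)^2\le n^5$ for $n\ge3$, Markov's inequality gives
$$\mathrm P\{N>n^52^{nb^*}\}\le2^{-n^2}.$$
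The same argument bounds the $k$th moment of the count of single indices by $(2^{na_i}+k)^k$, with the same tail bound. There are only $2^{O(n)}$ choices of $(s^n,\pi)$, so a union bound finishes the proof. ∎

## Appendix B

*Proof of Lemma 2:*

**A relaxed threshold.** For $\xi\ge0$, let $\Gamma_\xi$ be the infimum of $I_\pi(W;Z|Q)$ over all pmfs $\pi(q,w,z)$, with finite $\mathcal Q$, such that
$$\begin{gathered}
\|\pi_W-p_W\|_1\le\xi,\qquad D(\pi\|\pi_{QW}p_{Z|X})\le\xi,\\
I_\pi(U_i;Q,Z)\le R_{li}+\xi,\\
I_\pi(U_1;U_2)+I_\pi(W;Q)\le R_{l1}+R_{l2}+\xi.
\end{gathered}\tag{5}$$
The objective and constraints depend only on $\pi_{WZ}$ and the five entropies $H(U_1|Q,Z)$, $H(U_2|Q,Z)$, $H(W|Q)$, $H(Z|Q)$ and $H(Z|Q,W)$. The support lemma [3] therefore allows $|\mathcal Q|\le|\mathcal W||\mathcal Z|+4$.

The feasible sets are then compact and decrease to the feasible set for $\xi=0$. Consequently $\Gamma_\xi\uparrow\Gamma_0=\Gamma$ as $\xi\downarrow0$, including when $\Gamma=\infty$. Choose $\eta>0$ with
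$$2\eta<\min\{R_1,R_2\},\qquad\Gamma_{2\eta}>\lambda+2\eta.$$

**The eavesdropper's predictor.** Choose a finite set $\mathcal Q$ of pmfs on $\mathcal Z$ such that every pmf on $\mathcal Z$ is pointwise at most $2^\eta q$ for some $q\in\mathcal Q$. Such a set is obtained by rounding up to a fine grid and normalizing. It does not depend on $n$ or on the code.

Fix a codebook satisfying Lemma 1 with $\mathcal S=\mathcal Q\times\mathcal Z$, and fix any rule. For each $z^{t-1}$, choose $q_t=q_t(z^{t-1})\in\mathcal Q$ with
$$P(Z_t=z\mid z^{t-1})\le2^\eta q_t(z)\quad\text{for all }z.$$
Undefined conditional pmfs may be chosen arbitrarily. Let $\pi$ be the random joint type of $(Q^n,W^n,Z^n)$, and put $D_\pi=D(\pi\|\pi_{QW}p_{Z|X})$. Let $J=(J_1,J_2)$ be the selected index pair.

We establish estimates (6), (7) and (9), each of which fails with probability at most $\mathrm{poly}(n)2^{-n\eta}$. The first two use a counting argument known from channels with feedback [18].

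**The channel likelihood.** Fix $w^n$ and a possible value of $\pi$. Since $q_t$ depends only on $z^{t-1}$, the product $\prod_t\pi(z_t|q_t,w_t)$ is a pmf on $\mathcal Z^n$. For outputs that produce the type $\pi$,
$$p(z^n|x^n)=2^{-nD_\pi}\prod_t\pi(z_t|q_t,w_t)=2^{-n[D_\pi+H_\pi(Z|Q,W)]}.$$
This type therefore has probability at most $2^{-nD_\pi}$. Summing over types gives the estimate
$$D_\pi\le\eta.\tag{6}$$

**The output probability.** For every $z^n$,
$$P(z^n)\le2^{n\eta}\prod_tq_t(z_t)\le2^{-n[H_\pi(Z|Q)-\eta]}.$$
Also, $\prod_t\pi(z_t|q_t)$ is a pmf on $\mathcal Z^n$. Hence at most $2^{nH_\pi(Z|Q)}$ outputs produce a given marginal type $\pi_{QZ}$. Those with probability below $2^{-n[H_\pi(Z|Q)+\eta]}$ have total probability at most $2^{-n\eta}$. This gives
$$\left|\tfrac1n\log P(Z^n)+H_\pi(Z|Q)\right|\le\eta.\tag{7}$$
The encoder is deterministic, so $n\Lambda=\log[p(Z^n|X^n)/P(Z^n)]$. Thus (6) and (7) imply
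$$I_\pi(W;Z|Q)-2\eta\le\Lambda\le I_\pi(W;Z|Q)+\eta.\tag{8}$$

**The posterior probabilities.** Given $z^n$, the sequence $s^n=(q^n,z^n)$ is fixed. Consider the bounds
$$P(J_i|Z^n)\ge2^{-n([a_i]^++\eta)},\qquad P(J|Z^n)\ge2^{-n(b^*+\eta)}.\tag{9}$$
By Lemma 1, the indices of any one type that violate one of these bounds have total posterior probability at most $n^52^{-n\eta}$. Summing over types proves the estimate.

**Combining the estimates.** For large $n$, (6)–(9) hold outside an event of probability $2^{-n\eta/2}$. Suppose that they hold, that $W^n\in\mathcal T_\eta^{(n)}$, and that $\Lambda_1,\Lambda_2\le\eta$. We show that $\Lambda>\lambda$.

Since $J_i$ determines $M_i$,
$$P(J|Z^n)\le P(J_i|Z^n)\le P(M_i|Z^n)\le2^{-n(R_i-\eta)}.$$
Comparison with (9) gives $a_i\ge R_i-2\eta>0$ and $b^*>0$. It follows that $b^*=b$, and that
$$I_\pi(U_i;Q,Z)\le d_i\le R_{li}+2\eta.$$

Next, $P(J|Z^n)=P(M|Z^n)=2^{-n(R_1+R_2-\Lambda)}$. So (9) gives $b+\eta\ge R_1+R_2-\Lambda$, and (8) yields
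$$d\le R_{l1}+R_{l2}+I_\pi(W;Z|Q)+2\eta.$$
On the other hand,
$$d=I_\pi(W;Q,Z)+D(\pi_W\|\bar p)\ge I_\pi(W;Q)+I_\pi(W;Z|Q)+I_\pi(U_1;U_2).$$
Cancelling $I_\pi(W;Z|Q)$ gives the last constraint in (5) with $\xi=2\eta$. The first two constraints follow from typicality and (6). Thus $\pi$ is feasible, and (8) gives $\Lambda\ge\Gamma_{2\eta}-2\eta>\lambda$. ∎

## Appendix C

*Proof of Lemma 3:* We use the second-moment approach to soft covering, as in [19].

**A variance bound.** Let $f\ge0$ be a function of a codebook triple, with mean $\mu$. Suppose that $f\le K_0$ and $\mathrm E[f|U_i^n]\le K_i$. Let $F$ be its average over an index rectangle $\mathcal A_1\times\mathcal A_2$. Triples sharing neither index are independent. Grouping the remaining terms by their shared indices gives
$$\mathrm{Var}\,F\le\mu\left(\frac{K_1}{|\mathcal A_1|}+\frac{K_2}{|\mathcal A_2|}+\frac{K_0}{|\mathcal A_1||\mathcal A_2|}\right).\tag{10}$$

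**The number of candidates.** Let $\mathcal K\subseteq\mathcal W^n$ be the set of candidates. Its members are equiprobable under $\bar p^n$, and
$$|\mathcal K|=2^{n[H(W|Q)+o(1)]},\qquad\theta:=\bar p^n(\mathcal K)=2^{-n[I(U_1;U_2)+I(W;Q)+o(1)]}.$$
For $w^n\in\mathcal K$ with component $u_i^n$,
$$\frac{\bar p^n(w^n|u_i^n)}{\theta}=\frac1{|\mathcal K|\,p(u_i^n)}=2^{n[H(U_i)-H(W|Q)+o(1)]}.\tag{11}$$
At most $2^{n[H(W|Q,U_i)+o(1)]}$ candidates share this component. Thus, for $f=\mathbf 1_{\mathcal K}/\theta$, we may take $K_i=2^{n[I(U_i;Q)+o(1)]}$ and $K_0=1/\theta$.

Let $F_m$ be the average of this $f$ over cell $m$. By (10) and the hypotheses, $\mathrm E|F_m-1|$ is exponentially small. A cell without candidates has $F_m=0$, which proves the first assertion. Candidates are $\epsilon'$-typical for large $n$, so steering is admissible w.h.p.

**Analysis of individual secrecy.** Fix a small $\zeta>0$ and define
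$$g(w^n,z^n)=p(z^n|x^n)\,\mathbf 1\{w^n\in\mathcal K,\ (q^n,w^n,z^n)\in\mathcal T_\zeta^{(n)}\}.$$
For $w^n\in\mathcal K$, Hoeffding's inequality shows that $1-\sum_{z^n}g(w^n,z^n)$ is exponentially small. Let $\mathcal B=\mathcal T_\zeta^{(n)}(Z|q^n)$. Below, $\delta$ denotes quantities that can be made arbitrarily small by taking $\zeta$ small and $n$ large. The function $g$ vanishes for $z^n\notin\mathcal B$, and
$$|\mathcal B|\le2^{n[H(Z|Q)+\delta]},\qquad g\le2^{-n[H(Z|X)-\delta]}.$$

Fix $m_1$ and define four functions of $z^n$:

- $G$ is the average of $g$ over the $2^{nR_2}$ selected triples with first message $m_1$.
- $\bar G$ is the conditional mean of $G$ given the codebook.
- $\tilde G$ is the average of $g/\theta$ over all codebook triples with first message $m_1$.
- $\nu=\mathrm E\tilde G$. It has total mass at most one and does not depend on $m_1$.

We show that consecutive terms of $P_{Z^n|m_1},G,\bar G,\tilde G,\nu$ have exponentially small expected $\ell_1$ distance.

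First, $G\le P_{Z^n|m_1}$ pointwise. The missing mass comes from atypical outputs and cells without candidates, so its mean is exponentially small.

Second, the selections are independent given the codebook. The conditional variance of $G(z^n)$ is therefore at most $2^{-nR_2}(\max g)\bar G(z^n)$. Cauchy–Schwarz on $\mathcal B$ gives
$$(\mathrm E\|G-\bar G\|_1)^2\le2^{-n[R_2-I(X;Z|Q)-\delta]}.$$

Third, let $g_m$ be the average of $g$ over the candidates in cell $m$, or zero if there are none. Then $\bar G=2^{-nR_2}\sum_{m_2}g_m$ and $\tilde G=2^{-nR_2}\sum_{m_2}F_mg_m$. Since $\|g_m\|_1\le1$,
$$\mathrm E\|\bar G-\tilde G\|_1\le\mathrm E|F_m-1|.$$

Fourth, apply (10) to $f=g(\cdot,z^n)/\theta$, with $|\mathcal A_1|=2^{nR_{l1}}$ and $|\mathcal A_2|=2^{n(R_2+R_{l2})}$. Given $u_i^n$ and $z^n$, at most $2^{n[H(W|Q,U_i,Z)+\delta]}$ triples have $g>0$. By (11), we may take
$$K_i=2^{n[I(U_i;Q,Z)-H(Z|Q)+\delta]},\qquad K_0=2^{n[I(U_1;U_2)+I(W;Q)-H(Z|X)+\delta]}.$$
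Cauchy–Schwarz now gives
$$\begin{aligned}
(\mathrm E\|\tilde G-\nu\|_1)^2\le2^{n\delta}\big(&2^{-n[R_{l1}-I(U_1;Q,Z)]}+2^{-n[R_2+R_{l2}-I(U_2;Q,Z)]}\\
&+2^{-n[R_2-I(X;Z|Q)+\Delta-I(W;Q)]}\big).
\end{aligned}$$
For small $\zeta$, all four bounds are exponentially small.

The distance $v=\|P_{M_1Z^n}-P_{M_1}P_{Z^n}\|_1$ is at most twice the average over $m_1$ of $\|P_{Z^n|m_1}-\nu\|_1$. By Markov's inequality, $v$ is exponentially small w.h.p. For $v\le1/2$, continuity of entropy [18, Lemma 2.7] gives
$$I(M_1;Z^n)\le v\log\big(2^{nR_1}|\mathcal Z|^n/v\big).$$
This is exponentially small as well. The same argument applies to $M_2$.

**Analysis of joint leakage.** W.h.p. only a vanishing fraction of cells lack a candidate. Then $P(Z^n\notin\mathcal B)=o(1)$, so
$$H(Z^n)\le n[H(Z|Q)+\delta],\qquad H(Z^n|X^n)\ge n[H(Z|X)-\delta].$$
For small $\zeta$, these bounds give $R_{\mathrm L}\le\lambda$. ∎

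## Appendix D

*Proof of Theorem 1:*

**Part (a).** We may assume $\lambda\ge0$. Choose $\lambda'\in(\lambda,\Gamma)$, and let $\eta$ be given by Lemma 2 for $\lambda'$. Take $\epsilon'\le\tau\le\eta$.

The negative part of an information density has mean at most $(\log e)/e<1$. Hence $R_{\mathrm L,i}\le\tau$ implies $P(\Lambda_i>\eta)\le(\tau+1/n)/\eta$. For an admissible rule, Lemma 2 then gives
$$R_{\mathrm L}\ge\lambda'P(\Lambda>\lambda')-\frac1n\ge\lambda'\left(1-\tau-\frac{2\tau}{\eta}\right)-o(1),$$
uniformly over the rule. This exceeds $\lambda$ when $\tau$ is small and $n$ is large.

**Part (b).** Suppose, by symmetry, that $R_2<\Gamma$. Apply (a) with $R_2<\lambda<\Gamma$, and reduce $\tau$ so that $\tau\le\lambda-R_2$. An admissible rule with both individual leakage rates at most $\tau$ would have $R_{\mathrm L}\le R_{\mathrm L,1}+R_2\le\lambda$, contradicting (a).

**Part (c).** Take a minimizer in (1) and erase it independently with a small probability $\alpha>0$. Each mutual information in (1) and (2) becomes a convex combination of its old value and its value for constant $Q$. By (3), the constraints (2) become strict. For small $\alpha$, we also have $I(X;Z|Q)<\min\{R_1,R_2,\lambda\}$. Lemma 3 applies. ∎

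## Appendix E

*Proof of Theorem 2:*

**Part (a).** Suppose that $R_2<I(X;Z)$, and choose $\beta$ with
$$[R_1+R_2-I(X;Z)]^+<\beta<R_1.$$
Let $\mathcal L$ be the list of message pairs whose selected inputs are jointly $2\epsilon'$-typical with $Z^n$. Call a pair *remote* if it differs from $M$ in both components.

Under a symmetric procedure, given $M$, the input of a remote pair is independent of $Z^n$. Its law is permutation invariant, so it is uniform within each type class. The pair therefore belongs to $\mathcal L$ with probability at most $2^{-n[I(X;Z)-\delta(\epsilon')]}$.

For small $\epsilon'$, Markov's inequality shows that w.h.p. the code has the following property: except with probability $o(1)$, the list has at most $2^{n\beta}$ remote members. If the rule is admissible, then also $P(M\in\mathcal L)\ge1-\epsilon'-o(1)$.

The eavesdropper forms two sets. If $|\mathcal L|\le2^{n\beta+1}$, let $\mathcal D_1$ consist of the first components in $\mathcal L$, and let $\mathcal D_2$ be empty. Otherwise, let $\mathcal D_i$ consist of the values that occur as the $i$th component of at least a quarter of $\mathcal L$.

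Suppose that $M\in\mathcal L$ and that there are at most $2^{n\beta}$ remote members. In the first case, $M_1\in\mathcal D_1$. In the second, at least half of the list shares a component with $M$, so $M_1\in\mathcal D_1$ or $M_2\in\mathcal D_2$.

Put $\gamma=\frac12\min\{R_1-\beta,R_2\}$. For large $n$, we always have $|\mathcal D_i|\le2^{n(R_i-\gamma)}$. The list form of Fano's inequality gives $I(M_i;Z^n)\ge n\gamma P(M_i\in\mathcal D_i)-1$. Therefore
$$R_{\mathrm L,1}+R_{\mathrm L,2}\ge\gamma(1-\epsilon')-o(1),$$
which exceeds $2\tau$ for small $\tau$.

**Part (b).** Let $Q$ equal $W$ with probability $\alpha$, and an erasure symbol otherwise. By (3), the constraints (2) hold strictly for small $\alpha>0$. Moreover, $I(X;Z|Q)=(1-\alpha)I(X;Z)$.

**Part (c).** Use the same $Q$, for which $I(Q;Z)=\alpha I(X;Z)>0$. Choose $0<2\kappa<\min\{R_1,I(Q;Z)\}$, and divide the values of $m_1$ into $2^{2n\kappa}$ equal classes. For each class, independently draw a sequence $q^n$ uniformly from the type class used in steering. Steer every cell toward the sequence of its class.

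This procedure is local, and it is admissible w.h.p. by the first assertion of Lemma 3. The sequence of the transmitted class is jointly $\zeta$-typical with $Z^n$ with probability tending to one. Every other sequence is independent of $Z^n$, and is jointly typical with it with probability at most $2^{-n[I(Q;Z)-\delta(\zeta)]}$. For small $\zeta$, the eavesdropper therefore decodes the class with vanishing average error. Markov's and Fano's inequalities give $R_{\mathrm L,1}\ge2\kappa-o(1)$ w.h.p. ∎

## Appendix F

*Proof of Theorem 3:*

**Achievability in (a).** Suppose that (4) is strict. Set $R_{li}=I(U_i;Y_i)-R_i-\alpha$. For small $\alpha>0$, all hypotheses of Lemma 3 hold with $\lambda=R_1$, so steering gives admissibility and secrecy w.h.p.

Steering is local. Hence, given $M=m$, the sequences $u_i^n(m_i',l_i)$ with $m_i'\ne m_i$ are independent of $Y_i^n$. By the packing lemma [3], the probability that any of them passes the decoder's test vanishes when $\delta(2\epsilon')<\alpha$. The transmitted sequence passes with probability tending to one, by the conditional typicality lemma. Markov's inequality gives $P_{\mathrm e,i}\le\tau$ w.h.p.

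**Converse in (a).** Suppose that $R_i+R_{li}>I(U_i;Y_i)$ for one receiver, and split its message set into two halves. Fix $y_i^n\in\mathcal T^{(n)}_{3\epsilon'/2}$. By the joint typicality lemma [3], each codebook sequence independently passes the test with probability at least $2^{-n[I(U_i;Y_i)+\delta(\epsilon')]}$.

For small $\epsilon'$, the probability that one half contains no passing sequence is doubly exponentially small. Thus w.h.p. the decoder finds two messages for every such $y_i^n$. Under any admissible rule, these outputs have probability at least $1-\epsilon'-o(1)$, so decoding fails.

Achievability by preselection therefore requires $R_{li}\le I(U_i;Y_i)-R_i$. By Theorem 1(b), it also requires $\Gamma\le\min\{R_1,R_2\}$. Take a minimizer in (1) and substitute the bounds on $R_{li}$ into (2). This gives (4).

**Part (b).** Consider any sequence of codes achieving $(R_1,R_2)$. Let $T$ be independent and uniform on $[1:n]$. Put $Q=(T,Z^{T-1})$ and $(X,Y_i,Z)=(X_T,Y_{iT},Z_T)$. Then $Q\to X\to Z$ is a Markov chain.

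Deterministic encoding and secrecy of the other message give
$$nI(X;Z|Q)=I(X^n;Z^n)=I(M;Z^n)\le nR_i+o(n).$$
Secrecy and Fano's inequality give
$$nR_i\le H(Y_i^n|Z^n)+o(n)\le nH(Y_i|Q,Z)+o(n).$$
Finally,
$$\begin{aligned}
n(R_1+R_2)-o(n)&\le I(X^n;Z^n)+H(X^n|Z^n)\\
&\le nI(X;Z|Q)+nH(X|Q,Z)=nH(X|Q).
\end{aligned}$$
The support lemma and compactness remove the vanishing terms. Since $(Y_1,Y_2)$ and $X$ determine each other, these inequalities are (4) with $U_i=Y_i$. ∎
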